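# THE DWINDLING FILTER AS A STAND-ALONE LINE SEARCH FOR NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sun modeled their dwindling multidimensional filter on the Armijo rule, but their algorithm keeps that rule, and their convergence proof depends on it. We determine what happens when the Armijo rule is deleted. With exact Newton directions, on a compact level set where the Hessian is positive definite, the filter alone gives global and superlinear convergence. The same holds for nonlinear equations whose Jacobian is nonsingular on a compact residual level set. We then find the worst-case cost on strongly convex functions of $n\ge3$ variables, under a fixed, sufficiently large bound on the condition number. For the dwindling function $\phi(\alpha)=\alpha^p$, $p\ge1$, the worst-case number of damped iterations is $\Theta(\kappa^{1+p+\dots+p^{n-1}})$, where $\kappa$ is the scaled Lipschitz constant of the Hessian. For integer $p\ge2$ and a fixed large $\kappa$, it is doubly exponential in $n$. A small change of the filter rule lowers the bound to $O(\kappa)$ in each fixed dimension. With inexact Newton directions, the unmodified rule can converge to a noncritical point, however small the forcing term.

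*2020 Mathematics Subject Classification.* 65K05, 65H10, 90C30, 90C60.

*Key words and phrases.* Dwindling filter, Newton's method, line search, global convergence, worst-case complexity.

## 1. INTRODUCTION

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ has gradient $g$ and continuous Hessian $H$. We also treat a general system $g(x)=0$, in which case $H$ is its Jacobian. Throughout, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$-th coordinate vector, $g_k:=g(x_k)$ has components $g_{k,j}$, and $H_k:=H(x_k)$. For a direction $s_k$ we write $x_k^+(\alpha):=x_k+\alpha s_k$ and $g_k^+(\alpha):=g(x_k^+(\alpha))$.

Filters are due to Fletcher and Leyffer [8]. The multidimensional filter, which compares residuals or gradients component by component, comes from Gould, Leyffer and Toint [9] and Gould, Sainvitu and Toint [10]. It is normally paired with a second mechanism that takes over when the filter refuses a step, such as a trust-region test [9, 10] or a first-order descent step [14].

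Chen and Sun [2] let the envelope of the filter shrink with the step-length. Under their rule, a stored gradient $a$ *accepts* the trial point $x_k^+(\alpha)$ *through component $j$* if

$$|g_{k,j}^+(\alpha)|\le |a_j|-\gamma\phi(\alpha)\|a\|, \tag{1.2}$$

where $\gamma>0$ and $\phi$ is a dwindling function. The filter accepts the point if every entry accepts it through some component. Gu and Zhu [12, 13] carried the idea to constrained problems, with filters built on two or three aggregate measures.

The reason given in [2] for dwindling is that (1.2), like the Armijo rule, should admit all sufficiently short steps. However, this is shown only for the entry $a=g_k$, under extra hypotheses [2, Lemma 2.4]. The convergence analysis does not use that lemma. It takes its lower bound on the step-length from the Armijo test [2, Lemma 4.3]. So we ask: *can the dwindling filter replace the Armijo rule, and how does the cost depend on $\phi$?*

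We answer both parts for exact Newton directions, under the normalization (2.1) of $\gamma$ and $\phi$.

- On a compact level set where the Hessian is positive definite (for equations, where the Jacobian is nonsingular), the filter suffices. It needs no sufficient decrease test, switching condition or restoration phase (Theorem 4.2).
- On strongly convex functions with $n\ge3$ and a sufficiently large fixed bound on the condition number, the worst-case cost is given by an $(n-1)$-fold iteration of $\phi$, with matching upper and lower bounds (Theorem 5.4). For the choice $\phi(\alpha)=\alpha^{10}$ of [2], it is $\Theta(\kappa^{111})$ in three variables and $\Theta(\kappa^{1111})$ in four. Even when the condition number and $\kappa$ are absolute constants, $2^{10^{n-1}}$ iterations may be needed (Corollary 5.5).
- On the same class, ignoring the small components of each entry reduces the bound to $O(\kappa)$ for fixed $n$ (Theorem 5.6).

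Exactness of the direction cannot be relaxed to any fixed positive forcing term (Theorem 5.7). Our negative results concern the filter used alone, and not the algorithm of [2].

We know of no earlier convergence theorem or complexity bound for a line search governed only by the rule (1.2). Bounds for monotone and nonmonotone line searches, such as [11, 15], rest on a merit function. Custódio, Diouane, Garmanjani and Riccietti [3] count nondominated steps in multiobjective direct search by a volume argument. Counting of that kind needs a lower bound on the step-lengths, which is the main difficulty here.

We borrow four tools:

- the componentwise contraction along the Newton direction (see [5]);
- the compactness argument for filters [9];
- the finite form of Dickson's lemma [6, 7];
- the construction of slow examples by interpolating a prescribed run [1].

Section 2 proves a uniform acceptance lemma. Section 3 states the algorithm, and Section 4 proves its convergence. Section 5 contains the worst-case bounds and examples, and Section 6 concludes.

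## 2. SHORT STEPS AND THE DWINDLING FILTER

Throughout the paper, $\phi$ is continuous and strictly increasing on $[0,1]$, and

$$0\le\phi(\alpha)\le\alpha,\qquad 0<\gamma\le\min\Big\{10^{-3},\frac1{2\sqrt n}\Big\}. \tag{2.1}$$

This covers the parameters implemented in [2]. The condition $\phi(\alpha)=o(\alpha)$ imposed there is allowed but not needed.

### 2.1. Motivation

Along the Newton direction, $g_k^+(\alpha)=(1-\alpha)g_k+o(\alpha)$. Hence the entry $g_k$ accepts short steps through its largest component. Older entries are more troublesome.

**Example 2.1.** Let $a=(1,\eta)$ with $\eta>0$ small. Let $g_k=(2,\eta/2)$ and $g_k^+(\alpha)=(1-\alpha)g_k+\alpha^2(1,1)$. The first component of $g_k^+(\alpha)$ is at least $1$, and the second is at least $\alpha^2$. So $a$ rejects every $\alpha\ge\sqrt\eta$, although the unit step reduces $\|g\|$ substantially.

Thus a small component of an old entry can confine the gradient to a thin slab. On the other hand, a step is accepted through such a component only if it is already very short, and a very short step does not force the gradient out of a thick slab. The iteration can therefore reach a thin slab only by way of slabs of intermediate thickness. Each entry has only $n$ slabs.

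### 2.2. A uniform acceptance lemma

We begin with a variant of [2, Lemma 2.3].

**Lemma 2.2.** *If $\|g_k^+(\alpha)\|\le\|a\|/(2\sqrt n)$, then $a$ accepts $x_k^+(\alpha)$ through a component of largest modulus.*

*Proof.* For such a component, the right side of (1.2) is at least $(n^{-1/2}-\gamma)\|a\|\ge\|a\|/(2\sqrt n)$. $\square$

The bound in the next lemma does not depend on the individual components of the entry.

**Lemma 2.3.** *Let $a=g_l\ne0$ and $k\ge l$. Suppose that $a$ accepts $x_{m+1}=x_m^+(\alpha_m)$ for $l\le m<k$, and that*

$$\|g_m^+(\alpha)-(1-\alpha)g_m\|\le\alpha\,\omega(\alpha)\|a\|\qquad(l\le m\le k,\ 0<\alpha\le1) \tag{2.2}$$

*with $\omega$ nondecreasing. Let $1\ge\sigma_1\ge\dots\ge\sigma_n>0$, and put $\theta_0:=n^{-1/2}$ and $\theta_i:=\gamma\phi(\sigma_i)$. If*

$$\omega(\sigma_i)\le\tfrac12\theta_{i-1}\quad\text{and}\quad\theta_i\le\tfrac12\theta_{i-1}\qquad(i=1,\dots,n), \tag{2.3}$$

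*then $a$ accepts $x_k^+(\alpha)$ for every $\alpha\in(0,\sigma_n]$.*

*Proof.* By homogeneity, assume $\|a\|=1$. Choose $j_0$ with $|a_{j_0}|\ge\theta_0$. The $n$ disjoint intervals $[\theta_i,\theta_{i-1})$ contain at most $n-1$ of the numbers $|a_j|$. Fix an $i$ whose interval contains none of them.

Call $j$ *thick* if $|a_j|\ge\theta_{i-1}$. Every other component has $|a_j|<\theta_i$. For thick $j$, put $b_j:=|a_j|-\theta_n\ge\theta_{i-1}/2$. We claim that for each $m\in[l,k]$ at least one of the following holds:

(I) $|g_{m,j_0}|\le|a_{j_0}|$;

(II) $|g_{m,j}|\le b_j$ for some thick $j$.

Let $\alpha\le\sigma_i$. If (I) holds, then (2.1)–(2.3) give

$$|g_{m,j_0}^+(\alpha)|\le(1-\alpha)|a_{j_0}|+\tfrac12\alpha\theta_0\le|a_{j_0}|-\tfrac12\alpha\theta_0\le|a_{j_0}|-\gamma\phi(\alpha). \tag{2.4}$$

If (II) holds, then

$$|g_{m,j}^+(\alpha)|\le(1-\alpha)b_j+\tfrac12\alpha\theta_{i-1}\le b_j. \tag{2.5}$$

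Now (I) holds for $m=l$. A step with $\alpha_m\le\sigma_i$ preserves (I) or (II), by (2.4) and (2.5). A step with $\alpha_m>\sigma_i$ is accepted through some $j$ with $|g_{m+1,j}|\le|a_j|-\theta_i$. This $j$ must be thick, and so (II) holds for $m+1$. The claim follows by induction.

Finally, take $m=k$ and $\alpha\le\sigma_n$. Either (2.4) or (2.5) gives (1.2). $\square$

For $t\ge1$ we define

$$\Lambda_1(t):=t,\qquad\Lambda_{j+1}(t):=\frac{t}{\phi(1/\Lambda_j(t))}. \tag{2.6}$$

By (2.1) and induction, $\Lambda_{j+1}(t)\ge t\Lambda_j(t)$, and

$$\Lambda_j(ct)\ge c\Lambda_j(t)\qquad(c\ge1). \tag{2.7}$$

If $\phi(\alpha)=\alpha^p$, then $\Lambda_n(t)=t^{1+p+\dots+p^{n-1}}$.

**Corollary 2.4.** *In Lemma 2.3, if $\omega(\alpha)=\gamma h\alpha/2$ with $h\ge2$, then $a$ accepts $x_k^+(\alpha)$ for every $\alpha\in(0,1/\Lambda_n(h)]$.*

*Proof.* Take $\sigma_i=1/\Lambda_i(h)$. Both $\omega(\sigma_1)$ and $\theta_1$ are at most $\gamma\le\theta_0/2$. For $i\ge2$, we have $\omega(\sigma_i)=\theta_{i-1}/2$ and $\theta_i\le\gamma\sigma_i=\theta_{i-1}/h$. $\square$

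## 3. THE DWINDLING FILTER NEWTON ALGORITHM

Besides the filter, the algorithm uses only a fixed set $\Omega\ni x_0$, which keeps the iterates bounded.

---

**Algorithm 1.** The dwindling filter Newton algorithm (DFN).

**Step 0. Initialization.** Set $\mathcal F\leftarrow\emptyset$ and $k\leftarrow0$.

**Step 1. Direction.** If $g_k=0$, stop. Otherwise, set $s_k=-H_k^{-1}g_k$.

**Step 2. Line search.** Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that $x_k^+(\alpha)$ lies in $\Omega$ and is accepted by every entry of $\mathcal F$. Set $x_{k+1}=x_k^+(\alpha_k)$.

**Step 3. Filter update.** Add $g_{k+1}$ to $\mathcal F$. Delete each entry $a$ with $|a_j|>|g_{k+1,j}|$ for all $j$. Set $k\leftarrow k+1$ and return to Step 1.

---

If $\Omega=\{x: f(x)\le f(x_0)\}$ and the Hessians are positive definite, DFN is Algorithm 1 of [2] with Newton directions and with its Armijo test (Step 4.1) removed. For $k\ge1$, put

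$$\rho_k:=\min_{1\le i\le k}\|g_i\|.$$

**Lemma 3.1.** *For $1\le l<k$, there is a $j$ such that $|g_{k,j}|\le|g_{l,j}|-\gamma\phi(\alpha_{k-1})\rho_{k-1}$.*

*Proof.* When $x_k$ is tested, $\mathcal F$ contains some $a\in\{g_l,\dots,g_{k-1}\}$ with $|a_j|\le|g_{l,j}|$ for all $j$. Apply (1.2) to this entry. $\square$

## 4. CONVERGENCE ANALYSIS

We treat minimization and nonlinear equations together. In case (b) below, no objective function is involved.

**Assumption 4.1.** *The map $g:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, $\Omega$ is compact, and one of the following holds:*

(a) *$g=\nabla f$, $\Omega=\{x:f(x)\le f(x_0)\}$, and $H$ is positive definite on $\Omega$;*

(b) *$\Omega=\{x:\|g(x)\|\le G_0\}$ for some $G_0\ge\|g_0\|$, and $H$ is nonsingular on $\Omega$.*

**Theorem 4.2.** *Under Assumption 4.1, every line search of DFN terminates. Either DFN stops at a zero of $g$, or $\alpha_k=1$ for all large $k$ and $\{x_k\}$ converges Q-superlinearly to a zero of $g$.*

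*Proof.* Let $G$ and $B$ be positive bounds for $\|g\|$ and $\|H^{-1}\|$ on $\Omega$. Let $\nu$ be a nondecreasing modulus of continuity of $H$ on a closed ball containing all points within distance $BG$ of $\Omega$. Then

$$\|g_k^+(\alpha)-(1-\alpha)g_k\|\le\alpha B\|g_k\|\,\nu(\alpha B\|g_k\|). \tag{4.1}$$

In case (a), Taylor's theorem also gives

$$f(x_k^+(\alpha))-f(x_k)\le-\tfrac12\alpha\big(B^{-1}-\nu(\alpha B\|g_k\|)\big)\|s_k\|^2. \tag{4.2}$$

Choose $t_0>0$ with $B\nu(Bt_0)\le1/(2\sqrt n)$. In both cases, $\alpha\|g_k\|\le t_0$ implies $x_k^+(\alpha)\in\Omega$. In particular, the first line search terminates.

Given $r>0$, put $\omega(\alpha):=BG\,\nu(\alpha BG)/r$. Since $\omega(\alpha)\to0$ as $\alpha\to0$, we can choose $\sigma_1\ge\dots\ge\sigma_n>0$ successively so that $\sigma_1\le\min\{1,t_0/G\}$ and (2.3) holds. If $\rho_k\ge r$, then Lemma 2.3 applies to every entry of the current filter, and hence $\alpha_k\ge\sigma_n/2$. Taking $r=\rho_k$ shows that every line search terminates.

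Suppose that the run is infinite. If $\rho_k\ge r>0$ for all $k$, then by Lemma 3.1 the vectors $g_1,g_2,\dots$ have mutual distances at least $\gamma\phi(\sigma_n/2)r$. This is impossible for a bounded sequence. Hence $\rho_k\to0$.

Let $k\ge1$ be the first index with $\|g_k\|\le t_0$. Then $\|g_k\|=\rho_k$ and $x_k^+(1)\in\Omega$, and (4.1) gives $\|g_k^+(1)\|\le\rho_k/(2\sqrt n)$. By Lemma 2.2, $\alpha_k=1$. The same argument applies at every later index.

So $\|g_k\|$ decreases geometrically, $\sum\|s_k\|<\infty$, and $x_k$ converges to a zero $x^*\in\Omega$. By (4.1), $\|g_{k+1}\|/\|g_k\|\to0$. Since $H(x^*)$ is nonsingular, the convergence is Q-superlinear. $\square$

## 5. WORST-CASE ANALYSIS

For $Q,\kappa\ge1$, let $\mathcal P_n(Q,\kappa)$ be the class of pairs $(f,x_0)$ with $g_0\ne0$ such that, for all $x,y\in\mathbb R^n$,

$$I\preceq H(x)\preceq QI,\qquad\|H(x)-H(y)\|\le L\|x-y\|,\qquad L:=\kappa/\|g_0\|.$$

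The lower bound $I$ is a normalization, because multiplying $f$ by a positive constant does not change the run. We use the set $\Omega$ of Assumption 4.1(a).

An iteration is *damped* if $\alpha_k<1$. Let $W_n(Q,\kappa)$ be the supremum over $\mathcal P_n(Q,\kappa)$ of the number of damped iterations of DFN.

For comparison, Newton's method with a fixed Armijo rule has a global linear rate on this class that depends only on $Q$ (see [15]). For fixed $Q$ it reaches the region of quadratic convergence in $O(1+\log\kappa)$ iterations, independently of $n$.

### 5.1. The upper bound

Put $\Delta_k:=f(x_k)-\min f$. On the class $\mathcal P_n(Q,\kappa)$ we have

$$\frac{\|g_k\|^2}{2Q}\le\Delta_k\le\frac{\|g_k\|^2}2,\qquad\|g_k^+(\alpha)\|\le2Q\|g_k\|, \tag{5.1}$$

$$\|g_k^+(\alpha)-(1-\alpha)g_k\|\le\tfrac12L\alpha^2\|g_k\|^2, \tag{5.2}$$

$$f(x_k^+(\alpha))-f(x_k)\le-\tfrac12\alpha s_k^\top H_ks_k\le-\frac\alpha Q\Delta_k\qquad\text{if }\alpha\le1/Q. \tag{5.3}$$

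Let $N$ be the first index $k\ge1$ with $L\|g_k\|\le n^{-1/2}$. Apply (5.2), Lemma 2.2, and (4.2) with $B=1$ and $\nu(t)=Lt$. They show inductively that all steps from $x_N$ on are unit steps, with $\|g_{k+1}\|\le\frac12L\|g_k\|^2$. So there are at most $N$ damped iterations.

We first bound the excursions of the method.

**Lemma 5.1.** *There are constants $A,T\ge1$, depending only on $n,Q,\gamma,\phi$, with the following property. If $1\le l\le k$, $0<r\le\rho_k$ and $\|g_l\|\le2r$, then*

$$\|g_k\|\le Ar\quad\text{and}\quad\sum_{i=l}^{k-1}\alpha_i\le T.$$

*In particular, $\|g_k\|\le A\rho_k$ for all $k\ge1$.*

*Proof.* Call a step *long* if its length exceeds $1/Q$. By (5.1), a long step multiplies $\Delta$ by at most $4Q^3$. By (5.3), any other step multiplies it by at most $\exp(-\alpha/Q)$.

Let $i_1<i_2<\cdots$ be the indices in $(l,k]$ reached by long steps. Then $\|g_{i_m}\|^2\le4Q(4Q^3)^mr^2$. Put $\tau:=\gamma\phi(1/Q)$, and define $z_m\in\mathbb N^n$ by

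$$z_{m,j}:=\big\lfloor|g_{i_m,j}|/(\tau r)\big\rfloor.$$

This sequence has two properties:

- $\|z_m\|^2\le4Q(4Q^3)^m/\tau^2$ for each $m$;
- by Lemma 3.1, there are no $m<m'$ with $z_m\le z_{m'}$ componentwise.

The finite sequences with these properties form a finitely branching tree. Dickson's lemma [6] states that every infinite sequence in $\mathbb N^n$ has indices $m<m'$ with $z_m\le z_{m'}$. So the tree has no infinite branch, and by König's lemma it has a finite height $D$, depending only on $n,Q,\tau$. Hence at most $D$ of the steps are long.

Let $S$ be the total length of the other steps, and put $A^2:=4Q(4Q^3)^D$. Then

$$r^2\le\|g_k\|^2\le A^2r^2\exp(-S/Q).$$

Both bounds follow, with $T=D+2Q\log A$. For the last assertion, take $r=\rho_k$ and an index $l$ attaining it. (If $\rho_k=0$, then $g_k=0$.) $\square$

**Theorem 5.2.** *There is a constant $C=C(n,Q,\gamma,\phi)$ such that $N\le\Lambda_n(C\kappa)$ on $\mathcal P_n(Q,\kappa)$.*

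*Proof.* By (5.1), $\rho_1\le2Q\|g_0\|$. Divide the indices $1\le k<N$ into groups according to

$$r<\rho_k\le2r,\qquad r=2^{-m}\cdot2Q\|g_0\|,\qquad m=1,2,\dots.$$

Fix a nonempty group. Put $C_1:=4\sqrt n\,QA^3/\gamma$ and $h:=C_1Lr$. Since $2Lr>n^{-1/2}$, we have $h\ge2Q$.

The first index of the group has gradient norm at most $2r$. So Lemma 5.1 and (5.1) give $\|g_k^+(\alpha)\|\le2QAr$ for each $k$ in the group. By Lemma 2.2, entries of norm at least $4\sqrt n\,QAr$ reject nothing at iteration $k$.

Let $a=g_l$ be any other entry. For $l\le i\le k$ we have $\|g_i\|\le A\rho_i\le A\|a\|$. Thus (5.2) gives (2.2) with

$$\omega(\alpha)=2\sqrt n\,QA^3Lr\,\alpha=\gamma h\alpha/2.$$

By Corollary 2.4, this entry accepts every $\alpha\le1/\Lambda_n(h)$. Such steps stay in $\Omega$ by (5.3). Therefore $\alpha_k\ge1/(2\Lambda_n(h))$, and by Lemma 5.1 the group has at most $(1+2T)\Lambda_n(h)$ members.

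Finally, $h=2^{-m}C_2\kappa$ with $C_2:=2QC_1$. Summing over $m$ and using (2.7), we obtain

$$N\le1+(1+2T)\Lambda_n(C_2\kappa)\le\Lambda_n\big((2+2T)C_2\kappa\big).\qquad\square$$

### 5.2. A family of slow problems

We now show that a single entry can lead the iteration through all $n$ of its slabs.

**Theorem 5.3.** *There are absolute constants $Q_0,C_0\ge1$ with the following property. Let $n\ge3$, let $\sigma_1\ge\dots\ge\sigma_n$ be powers of $\frac12$ with $\sigma_j\le2^{-j}$, and put*

$$h:=\max\Big\{\frac1{\sigma_1},\ \max_{2\le j\le n}\frac{2^j\phi(\sigma_{j-1})}{\sigma_j}\Big\}.$$

*Then there is a pair $(f,x_0)\in\mathcal P_n(Q_0,C_0h)$, with $f\in C^\infty$, on which DFN takes at least $1/\sigma_n$ steps of length $\sigma_n$ while $\|g_k\|\ge10^{-3}\|g_0\|$.*

*Proof.* Fix a smooth function $F$ with $F(t)=\exp(t)$ on $[-2,7]$, with $F''$ between two positive constants, and with $F'''$ bounded. Put

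$$f^0(y):=F(y_1)+\tfrac12\sum_{j=2}^ny_j^2.$$

In the region we use, $\nabla f^0(y)=(\exp(y_1),y_2,\dots,y_n)$. Write $H^0:=\nabla^2f^0$. Define $a\in\mathbb R^n$ by

$$a_1=1,\qquad a_j=\gamma\phi(\sigma_{j-1})\|a\|\quad(2\le j\le n).$$

This is consistent with $\|a\|=(1-\gamma^2\sum_{j<n}\phi(\sigma_j)^2)^{-1/2}\le2$. Since $\phi$ is strictly increasing, each component $j\ge2$ of $a$ has the following property.

(P) *It accepts no step longer than $\sigma_{j-1}$. It accepts the step $\sigma_{j-1}$ if the $j$-th component of the trial gradient is zero.*

Put $v_j:=2^{j+4}a_j$ for $j\ge2$, and $b:=a_n-\gamma\phi(\sigma_n)\|a\|\ge0$. By (2.1),

$$a_j\le2^{-j}/250,\qquad v_j\le0.064,\qquad v_j\le2^j\phi(\sigma_{j-1}). \tag{5.4}$$

We first describe a run on $f^0$ with prescribed directions. We then perturb $f^0$ so that these become Newton directions, without changing any decision of the filter.

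**Part 1: the prescribed run.** Let

$$x_1=(0,a_2,\dots,a_n),\qquad x_0=x_1+500e_2,\qquad x_2=-e_1+160e_n,$$

and let $s_0=x_1-x_0$ and $s_1=x_2-x_1$. The empty filter accepts $x_1$, and $g_1=a$ is stored. This entry accepts $x_2$ through component $1$.

From $x_2$ on, the run consists of stages $0,1,\dots,n$. An iterate belongs to the stage in which its direction is chosen. The *duration* of a stage is the sum of its step-lengths.

- *Stage 0.* Use $s_k=e_1-20e_n$ until the iterate is $5e_1+40e_n$.
- *Stage 1.* Use $s_k=-e_1-40e_n$ until the iterate is $4e_1$.
- *Stage $j$, for $2\le j<n$.* Use $s_{k,1}=-1$, $s_{k,j}=v_j$, and $s_{k,i}=-x_{k,i}$ for $i\ne1,j$. Continue until the $j$-th coordinate is $16a_j$, which takes duration $2^{-j}$.
- *Stage $n$.* Use $s_{k,1}=-1$, $s_{k,n}=\min\{v_n,(b-x_{k,n})/\sigma_n\}$, and $s_{k,i}=-x_{k,i}$ otherwise. Continue until the first coordinate is $5/2$.

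For the moment, let the entry $a$ alone determine the step-lengths, and put $\sigma_0:=\sigma_1$. We show that $\alpha_k\ge\sigma_j$ in stage $j$, so that $\alpha_k$ is a multiple of $\sigma_j$, and that each stage ends exactly as stated.

In stages 0 and 1 the second coordinate is zero, since $n\ge3$. So $\sigma_1$ is accepted, by (P). A longer step can be accepted only through component $1$, and must then end with a negative first coordinate. Hence stage 0 ends exactly.

In stages $1,\dots,n$, all trial points have first coordinate at least $3/2$. Thus component $1$ accepts nothing, and $\alpha_k\le\sigma_1\le\frac12$. In particular, stage 1 ends exactly.

Consider a stage $j\ge2$ and an index $2\le i<j$. Stages $2,\dots,n$ have total duration $3/2$, and $1-\alpha\ge4^{-\alpha}$ on $[0,\frac12]$. Hence $x_{k,i}\ge16a_i\cdot4^{-3/2}=2a_i$. So component $i$ accepts no step $\alpha\le\frac12$, and by (P) it accepts no longer step either. Using (P) for the components beyond $j$, we conclude that a step longer than $\sigma_j$ can be accepted only through component $j$.

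If $j<n$, coordinate $j+1$ is zero, so $\sigma_j$ is accepted. Longer steps end with the $j$-th coordinate below $a_j$. Since $2^{-j}$ is a multiple of $\sigma_j$, the stage ends exactly.

In stage $n$, the step $\sigma_n$ keeps the last coordinate in $[0,b]$ and is accepted. Any longer accepted step also ends in $[0,b]$. If $s_{k,n}=(b-x_{k,n})/\sigma_n$, all longer steps are rejected and $x_{k+1,n}=b$. Therefore the last coordinate reaches $b$ within duration $b/v_n+\sigma_n\le2^{1-n}$. It then stays at $b$, and every further step has length $\sigma_n$.

Stages $2,\dots,n-1$ have total duration $\frac12-2^{1-n}$. So the first coordinate is at least $7/2$ when $b$ is reached, and at least $1/\sigma_n$ steps of length $\sigma_n$ follow. Let $x_K$ be the final iterate, and count it in stage $n$.

It remains to check that the other tests pass. For $2\le l<k\le K$ we have $\|g_l\|\le250$, so the envelope of $g_l$ at $x_k$ is at most $\alpha_{k-1}$.

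- If $x_l$ is in stage 0, then $0\le g_{k,n}\le g_{l,n}-\alpha_{k-1}$.
- Otherwise, $0\le g_{k,1}\le g_{l,1}-\alpha_{k-1}$.

Thus $g_l$ accepts $x_k$. The entry $a$ is never deleted, because each later gradient has $g_{k,n}\ge40$ or $g_{k,1}>1$. Also, $f^0(x_k)<13000<f^0(x_0)$ for $k\ge1$, and $\|g_k\|\ge1\ge10^{-3}\|g_0\|$.

**Part 2: the Hessians.** We choose symmetric matrices $E_k$ such that $M_k:=H^0(x_k)+E_k$ satisfies $M_ks_k=-g_k$ for $k<K$. We put $E_K=0$.

For $k=0,1$ and in stages 0 and 1, we have $\|g_k\|,\|s_k\|\le502$ and $g_k^\top s_k\le-\frac12$. (For $k=1$, use $g_1^\top s_1\le-1+160a_n$. In stage 0, use $g_k^\top s_k\le\exp(5)-800$.) Take the BFGS matrix

$$M_k=I-\frac{s_ks_k^\top}{\|s_k\|^2}+\frac{g_kg_k^\top}{|g_k^\top s_k|}.$$

It is positive semidefinite and bounded by an absolute constant. It is the identity on the orthogonal complement of a plane containing $g_k$ and $s_k$, and its determinant is $|g_k^\top s_k|/\|s_k\|^2$. So its eigenvalues lie between two absolute positive constants.

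In stage $j\ge2$, put $w_k:=s_{k,j}+x_{k,j}\in[0,2v_j]$. Then

$$H^0(x_k)s_k=-g_k+w_ke_j. \tag{5.5}$$

Take

$$E_k=w_k\big(e_1e_j^\top+e_je_1^\top+s_{k,j}\,e_1e_1^\top\big). \tag{5.6}$$

Then $E_ks_k=-w_ke_j$ and $\|E_k\|\le4v_j<\frac12$. Since $H^0(x_k)\succeq I$ in these stages, the eigenvalues of $M_k$ again lie between absolute positive constants.

**Part 3: the function.** Let $0<\varepsilon\le\frac14$. Let $B_k$ be the closed ball about $x_k$ of radius $\delta_k$, where $\delta_k=\varepsilon\sigma_j$ in stage $j$ and $\delta_0=\delta_1=\varepsilon\sigma_1$. These balls are disjoint, for the following reasons.

- The iterates of stages 0 and 1 are distinct points of $\sigma_1\mathbb Z^n$.
- After an iterate of a stage $j\ge1$, the first coordinate falls by at least $\sigma_j$ and never rises.
- The last coordinate is at least $40$ in stage 0, and at most $1$ in stages $2,\dots,n$.
- Each of $x_0$ and $x_1$ is at distance more than $1$ from all other iterates.

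Choose a smooth radial function $\chi:\mathbb R^n\to[0,1]$, equal to $1$ near $0$ and supported in the open unit ball, with

$$\|d\|\,\|\nabla\chi(d)\|\le\varepsilon,\qquad\|d\|^2\|\nabla^2\chi(d)\|\le\varepsilon.$$

For instance, take $\chi(d)=\zeta(R^{-1}\log\|d\|)$, where $\zeta=1$ on $(-\infty,-2]$, $\zeta=0$ on $[-1,\infty)$, and $R=R(\varepsilon)$ is large. The operator norms of its first three derivatives have bounds that depend on $\varepsilon$ but not on $n$. Define

$$f:=f^0+\sum_{k=0}^Kq_k,\qquad q_k(x_k+d):=\tfrac12\,d^\top E_kd\;\chi(d/\delta_k).$$

The product rule gives

$$\|\nabla q_k\|\le2\|E_k\|\delta_k,\qquad\|\nabla^2q_k-\chi E_k\|\le3\varepsilon\|E_k\|,\qquad\|\nabla^3q_k\|\le C_\varepsilon\|E_k\|/\delta_k.$$

On $B_k$ we therefore have $H=(1-\chi)H^0(x_k)+\chi M_k+O(\varepsilon)$, with an absolute implied constant. Fix $\varepsilon$ as a small absolute constant. Then the eigenvalues of $H$ lie between absolute positive constants on all of $\mathbb R^n$.

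The ratio $\|E_k\|/\delta_k$ is $O(v_j/\sigma_j)$ in stage $j\ge2$, and $O(1/\sigma_1)$ otherwise. By (5.4), $H$ is Lipschitz continuous with constant $O(h)$.

**Part 4: DFN follows the prescribed run.** At each $x_k$, the functions $f$ and $f^0$ have the same value and gradient, and $H(x_k)=M_k$. So $s_k$ is the Newton direction, and the accepted points remain acceptable. We must show that $a$ still rejects every trial point $y$ that it rejected in Part 1. This is clear if $y$ is a center or lies in no ball.

A trial point of stage 0 lies in $\sigma_1\mathbb Z^n$ and has $y_2=0$ and $y_n\ge20$. Hence it is a center or lies in no ball.

Let $y$ be a trial point of a stage $j\ge1$. Then $y_1\in\sigma_j\mathbb Z$, $y_1\ge3/2$ and $|y_2|\le1$. Suppose that $y\in B_m\setminus\{x_m\}$. Then $m\ge2$, so $x_m$ belongs to some stage $i$.

- If $j=1$, then $y\in\sigma_1\mathbb Z^n$, which forces $i\ge2$.
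- If $j\ge2$, then $|y_n|\le1$ excludes $i=0$. The case $1\le i<j$ is excluded because it implies $y_1\le x_{m,1}-\sigma_i$.

Thus $i\ge\max\{2,j\}$. It follows that $y_1-x_{m,1}\in\sigma_i\mathbb Z$, and hence $y_1=x_{m,1}$.

By (5.6), $q_m$ vanishes identically on this hyperplane. So components $2,\dots,n$ of the gradient at $y$ are exactly those of $f^0$. The first component is at least $\exp(3/2)-2\|E_m\|\delta_m>1$. Therefore $y$ is still rejected.

Finally, multiply $f$ by an absolute constant so that $H\succeq I$. Since $\|g_0\|\le502$ before this scaling, the resulting pair lies in $\mathcal P_n(Q_0,C_0h)$. $\square$

### 5.3. The worst-case cost

Combining Theorems 5.2 and 5.3, we obtain our main result.

**Theorem 5.4.** *Fix $n\ge3$, $Q\ge Q_0$, and $\gamma,\phi$ as in (2.1). There are constants $c,C>0$ such that*

$$\Lambda_n(c\kappa)\le W_n(Q,\kappa)\le\Lambda_n(C\kappa)\qquad\text{for all }\kappa\ge2/c.$$

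*In particular, if $\phi(\alpha)=\alpha^p$ with $p\ge1$, then*

$$W_n(Q,\kappa)=\Theta\big(\kappa^{1+p+\dots+p^{n-1}}\big)\qquad(\kappa\to\infty).$$

*Proof.* The upper bound is Theorem 5.2. For the lower bound, put $c:=1/(2^{n+1}C_0)$ and $t:=c\kappa\ge2$. Let $\sigma_j$ be the largest power of $\frac12$ not exceeding $1/\Lambda_j(t)$.

These numbers are nonincreasing, and $\sigma_j\le t^{-j}\le2^{-j}$. By (2.6), $1/\sigma_1\le2t$ and $\phi(\sigma_{j-1})/\sigma_j\le2t$. So Theorem 5.3 applies with $C_0h\le\kappa$, and gives at least $1/\sigma_n\ge\Lambda_n(t)$ damped iterations. $\square$

Since $\Lambda_n(t)\ge t^n$, no dwindling function satisfying (2.1) gives an order below $\kappa^n$. Next we fix the problem constants and let the dimension grow.

**Corollary 5.5.** *Let $\phi(\alpha)=\alpha^p$ with a fixed integer $p\ge2$, and let $\gamma=\min\{10^{-3},1/(2\sqrt n)\}$. For fixed $Q\ge Q_0$ and $\kappa\ge4C_0$,*

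$$2^{\,p^{n-1}}\le W_n(Q,\kappa)\le2^{\,O(np^n\log n)}\qquad(n\ge3).$$

*Proof.* For the lower bound, take $\sigma_j=2^{-p^{j-1}-j}$ in Theorem 5.3. Then $1/\sigma_1=4$ and $2^j\phi(\sigma_{j-1})/\sigma_j=2^{2j-p(j-1)}\le4$. So $h=4$.

For the upper bound, (5.1) gives $\|g_k\|\le G:=\sqrt Q\|g_0\|$. For $k<N$, all entries have norm above $r:=1/(L\sqrt n)$. By (5.2), Corollary 2.4 applies with $h=\sqrt n\,Q\kappa^2/\gamma$. Together with (5.3), it gives $\alpha_k\ge\alpha_*:=1/(2\Lambda_n(h))$.

By Lemma 3.1, the componentwise absolute values of $g_1,\dots,g_{N-1}$ are points of $[0,G]^n$ at mutual distance at least $\gamma\phi(\alpha_*)r$ in the maximum norm. Hence

$$N-1\le\Big(1+\frac{\sqrt{nQ}\,\kappa}{\gamma\phi(\alpha_*)}\Big)^n=2^{O(np^n\log n)}.\qquad\square$$

The slow runs use components with $|a_j|<\gamma\|a\|$. A fixed envelope never accepts a point through such a component, so it is natural to exclude them.

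**Theorem 5.6.** *Modify DFN so that an entry $a$ may accept only through components with $|a_j|\ge\gamma\|a\|$. Then Theorem 4.2 remains valid. Moreover, on $\mathcal P_n(Q,\kappa)$ the number of damped iterations is at most $C'\kappa$, where $C'=C'(n,Q,\gamma,\phi)$.*

*Proof.* A largest component is always permitted, so Lemma 2.2 still holds. The new rule implies the old one, so Lemmas 3.1 and 5.1 still hold.

Let $\sigma\le\frac12$ satisfy $\omega(\sigma)\le\gamma/2$. Repeat the proof of Lemma 2.3 with $\|a\|=1$. Call the permitted components thick, and put $b_j:=|a_j|-\gamma\phi(\sigma)\ge\gamma/2$. For $\alpha\le\sigma$, the conclusions of (2.4) and (2.5) hold, because $\omega(\alpha)\le\min\{\theta_0/2,b_j\}$. An accepted step longer than $\sigma$ gives (II), by the new rule. Hence $a$ accepts every $\alpha\le\sigma$.

The proof of Theorem 4.2 now applies with $\sigma$ in place of $\sigma_n$. If $\omega(\alpha)=\gamma h\alpha/2$, we may take $\sigma=1/h$. So the proof of Theorem 5.2 applies with $h$ in place of $\Lambda_n(h)$. $\square$

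Finally, we consider inexact Newton directions in the sense of [4].

**Theorem 5.7.** *Let $n\ge3$ and $\eta>0$. There are a smooth $f$ with $I\preceq H\preceq Q_0I$ and Lipschitz Hessian, a point $x_0$, and directions satisfying*

$$\|H_ks_k+g_k\|\le\eta\|g_k\|,$$

*such that, with these directions in Step 1 of DFN, every line search terminates and $\{x_k\}$ converges to a noncritical point.*

*Proof.* In Theorem 5.3, choose the $\sigma_j$ so small that $2v_n\le\eta$, and omit the terms $q_k$ of stage $n$. With exact Newton directions, the run reaches stage $n$ as before. From there on, use the directions of stage $n$, but with $s_{k,n}=v_n$ at every iteration.

We show by induction that $x_{k,n}<a_n$. If this holds, the elapsed duration of the stage is $x_{k,n}/v_n<2^{-n-4}$. As in Part 4, $x_k$ and its trial points lie outside the remaining balls, where $f=f^0$ up to the final scaling.

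By Part 1, the entry $a$ can accept only through component $n$, and the other tests pass. Since $x_{k,n}<a_n$, all sufficiently short steps are accepted. Every accepted step gives $x_{k+1,n}<a_n$, which completes the induction.

By (5.5), the relative residual is at most $v_n+x_{k,n}\le\eta$. The directions are bounded, and the step-lengths of the stage sum to at most $2^{-n-4}$. So the iterates converge to a point whose first coordinate lies in $[3,4]$. The first component of the gradient is positive there. $\square$

## 6. CONCLUSION

Under Assumption 4.1, the dwindling filter globalizes the exact Newton method by itself and eventually takes unit steps. The price comes from the small components of old entries, which the shrinking envelope makes usable. On the class of Theorem 5.4, each additional variable composes $\phi$ once more into the worst-case cost. Excluding those components removes the effect. For inexact directions, the unmodified rule needs a safeguard such as the Armijo test kept in [2].

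Our lower bounds are worst-case statements in exact arithmetic, and they require $n\ge3$. We have not optimized $Q_0$, and the constants $C$ and $C'$ come from Dickson's lemma and may be very large.

## REFERENCES

[1] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim. **20** (2010), 2833–2852.

[2] Y. Chen and W. Sun, *A dwindling filter line search method for unconstrained optimization*, Math. Comp. **84** (2015), 187–208.

[3] A. L. Custódio, Y. Diouane, R. Garmanjani, and E. Riccietti, *Worst-case complexity bounds of directional direct-search methods for multiobjective optimization*, J. Optim. Theory Appl. **188** (2021), 73–93.

[4] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal. **19** (1982), 400–408.

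[5] P. Deuflhard, *Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms*, Springer, Berlin, 2004.

[6] L. E. Dickson, *Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors*, Amer. J. Math. **35** (1913), 413–422.

[7] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen, *Ackermannian and primitive-recursive bounds with Dickson's lemma*, Proc. 26th IEEE Symposium on Logic in Computer Science, 2011, 269–278.

[8] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Math. Program. **91** (2002), 239–269.

[9] N. I. M. Gould, S. Leyffer, and Ph. L. Toint, *A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares*, SIAM J. Optim. **15** (2004), 17–38.

[10] N. I. M. Gould, C. Sainvitu, and Ph. L. Toint, *A filter-trust-region method for unconstrained optimization*, SIAM J. Optim. **16** (2005), 341–357.

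[11] G. N. Grapiglia and F. Chorobura, *Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations*, Comput. Appl. Math. **40** (2021).

[12] C. Gu and D. Zhu, *A dwindling filter line search algorithm for nonlinear equality constrained optimization*, J. Syst. Sci. Complex. **28** (2015).

[13] C. Gu and D. Zhu, *Convergence of a three-dimensional dwindling filter algorithm without feasibility restoration phase*, Numer. Funct. Anal. Optim. **37** (2016).

[14] A. Milzarek and M. Ulbrich, *A semismooth Newton method with multidimensional filter globalization for $l_1$-optimization*, SIAM J. Optim. **24** (2014), 298–333.

[15] B. Shea and M. Schmidt, *Greedy Newton: Newton's method with exact line search*, arXiv:2401.06809, 2024.
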